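# An Exact Gibbs Law for Speeding-Up and Slowing-Down Search With Application to Global Derivative-Free Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In speeding-up and slowing-down (SUSD) search, $M$ agents move along the least principal axis of their configuration at speeds $f(x_i)$ set by the objective. Existing guarantees are local. We determine the global behavior. For positive $C^1$ speed functions with at least power growth, and enough agents, the continuous-time dynamics preserve an explicit measure that depends on $f$ only through $\prod_i 1/f(x_i)$. Almost every noiseless trajectory therefore returns arbitrarily close to its start. Independent relative measurement errors, however small, make the same dynamics a global optimizer in time average, provided they are redrawn at random times. From almost every initial swarm whose scatter matrix obeys a fixed bound, $f$ at the swarm center exceeds $\alpha$ times its global minimum for a fraction $\alpha^{-M+o(M)}$ of the time. We also give an asynchronous version for a class of round swarms. It uses one noisy bit per iteration and has an exact stationary law at every step size. For bounded measurable objectives on a cube, we bound its mixing time without derivatives. The bound is polynomial when a local average of the objective is close to convex.**

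***Index Terms*—Derivative-free optimization, global optimization, invariant measure, mixing time, swarm search.**

## I. Introduction

Fish schools find shade although each fish mainly responds to the light at its own position, by changing speed [2]. The SUSD strategy turns this observation into a control law for source seeking [3], [4]. Al-Abri, Lin, Tao, and Zhang [1] extended it to a derivative-free optimizer for objectives with exploding or vanishing gradients. They proved an input-to-state stability result for the alignment of the search direction with the negative gradient, valid where the gradient dominates the higher-order terms.

Their experiments suggest more: the method handles nonconvex objectives, tolerates noise, and improves as agents are added. Alignment does not explain this. It says nothing about which minimum is selected, and its hypothesis fails near critical points and on rough objectives.

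For other swarm methods, global guarantees are commonly proved for a mean-field limit and then transferred to finite populations [5]–[7]. The ability of ensembles to average out rapid oscillations has been studied by formal multiscale analysis [8].

Exact laws are known in related settings. A single random searcher with speed $f$ has stationary density proportional to $1/f$ [9], and state-dependent diffusion has been used for optimization [10]. Coupled active particles have been treated by coarse graining [11]. Product-form laws are classical for queueing networks [12]. The closest precedent we know is the evolutionary model of Lember and Watkins [13], a reversible chain designed so that its equilibrium is a fixed measure times a product of fitnesses. We show that the deterministic SUSD equations already have this structure.

The contributions are: **i)** an exact invariant measure for SUSD at finite population and finite swarm size, which implies recurrence; **ii)** an ergodic theorem under relative measurement noise, with the exact exponential rate of concentration at the global minimum as $M$ grows; **iii)** a one-bit discretization for round swarms that needs neither an eigendecomposition nor an acceptance test; and **iv)** a mixing bound for it that allows discontinuous objectives. To our knowledge, ii) and iv) are the first global optimization guarantees for SUSD dynamics.

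The key step is a divergence identity for the principal direction. Results i) and ii) concern the continuous-time law of [1] with a fixed speed mapping, and give no rate in time. Results iii) and iv) concern our discretization. The Euler scheme and the running-minimum mapping of [1] are not covered.

## II. Problem Formulation

We minimize $z:\mathbb R^d\to\mathbb R$, with $d\ge2$, using $M$ agents. The speed function $f$ is a fixed, positive, strictly increasing function of $z$. Examples are $f=e^{\gamma z}$ and, for $z>0$, the linear mapping $f=\gamma z$ of [1].

*Assumption 1:* The function $f$ is positive and $C^1$, it tends to infinity as $|x|\to\infty$, and $\int f^{-p}dx<\infty$ for an integer $p\ge1$. Moreover, $M\ge\max\{d,p+1\}$.

Agent $i$ measures $\xi_i(t)f(x_i)$. The noiseless case is $\xi_i\equiv1$.

*Assumption 2:* The vector $\xi(t)$ equals $\xi^n$ on the $n$th of consecutive time intervals of lengths $\tau_n$. All variables $\tau_n,\xi_i^n$ are independent. The $\tau_n$ have a common density with finite mean. The $\xi^n_i$ have a common law that is not a point mass.

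The errors may be arbitrarily small, biased, or heavy-tailed. For $f=e^{\gamma z}$, they include additive errors in $z$.

The discrete algorithm uses the following setting instead.

*Assumption 3:* The function $z:[0,1]^d\to[0,1]$ is Borel. It is extended to be even and 2-periodic in each coordinate. A query at $x$ returns a fresh random bit with mean $z(x)$.

## III. The SUSD Law and a One-Bit Algorithm

Let $X=[x_1,\dots,x_M]$, let $x_c$ be the mean position, and put
$$y_i=x_i-x_c,\qquad C=\sum_i y_iy_i^\top,\qquad f_i=f(x_i).$$
The scatter matrix $C$ has eigenvalues $\lambda_1\le\dots\le\lambda_d$ and orthonormal eigenvectors $v_1,\dots,v_d$. The SUSD law is
$$\dot x_i=\xi_i(t)\,f(x_i)\,v_1,\qquad i=1,\dots,M,\tag{1}$$
with $v_1$ continued continuously in time.

Its state space $\Omega$ consists of the pairs $\omega=(X,v_1)$ with $\lambda_1<\lambda_2$. This is a double cover of an open subset of $\mathbb R^{dM}$, so it carries Lebesgue measure $dX$. We write $\Lambda=(\lambda_2,\dots,\lambda_d)$ and $\Omega_L=\{1/L<\lambda_2,\ \lambda_d<L\}$.

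For the discrete version, fix a scale $\sigma>0$, a mean step $h>0$, and
$$\beta\ge1,\qquad M\ge\max\{200\beta^2,d+2\},\qquad f=1-\frac\beta M(1-z).\tag{2}$$
Thus $0.995\le f\le1$. To obtain a bit with mean $f(x)$, query $z$ with probability $\beta/M$ and return 1 otherwise.

Put $R=\sigma\sqrt M$. A *round swarm* has the form $x_i=b+Ru_i$, where $U=[u_1,\dots,u_M]$ satisfies $UU^\top=I_d$. We call $b$ its *anchor*.

**Algorithm 1: One-Bit SUSD**

1. Draw $b$ uniformly in $[0,2)^d$ and $U$ from Haar measure. Set $x_i=b+Ru_i$.
2. Repeat $N$ times:
   - Choose $i$ uniformly and obtain a bit with mean $f(x_i)$. If it is 0, end this iteration.
   - Draw $\theta$ from the exponential law with mean $h$.
   - With $\bar x$ the mean of the other agents, set $r=x_i-b$ and $q=\sqrt{M-1}\,(\bar x-b)$.
   - Set $b\leftarrow\bar x-(q\cos\theta-r\sin\theta)/\sqrt{M-1}$.
   - Set $x_i\leftarrow b+r\cos\theta+q\sin\theta$.
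3. Return the anchor, reflected into $[0,1]^d$.

With a running sum of the positions, an iteration costs $O(d)$ operations. Lemma 4 shows that the moving agent follows the SUSD direction exactly.

## IV. The Search Dynamics

Let $Z_i$ be the vector field on $\Omega$ that moves agent $i$ with velocity $v_1$ and fixes the others. Define
$$\varrho=\prod_{k=2}^d(\lambda_k-\lambda_1)^{-1/2},\qquad d\mu=\frac{\varrho\,dX}{f(x_1)\cdots f(x_M)}.\tag{3}$$

*Lemma 1:* The vector $\Lambda$ is constant along (1), and $\operatorname{div}(\varrho Z_i)=0$. If $f$ is positive and $C^1$, each field $f_iZ_i$ is divergence-free with respect to $\mu$.

*Proof:* Moving $x_i$ with velocity $a$ gives $\dot C=ay_i^\top+y_ia^\top$. First-order perturbation theory, as in [1, Lemma 1], yields $\dot\lambda_1=2\langle a,v_1\rangle\langle y_i,v_1\rangle$ and
$$\dot v_1=-\sum_{k\ge2}\frac{\langle v_k,a\rangle\langle y_i,v_1\rangle+\langle v_k,y_i\rangle\langle a,v_1\rangle}{\lambda_k-\lambda_1}\,v_k .$$
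The trace of the map $a\mapsto\dot v_1$ is
$$\operatorname{div}Z_i=-\langle y_i,v_1\rangle\sum_{k\ge2}\frac1{\lambda_k-\lambda_1}.\tag{4}$$

For every $n\ge1$,
$$Z_i\operatorname{tr}C^n=2n\lambda_1^{n-1}\langle y_i,v_1\rangle=Z_i\lambda_1^n .$$
Hence the power sums of $\lambda_2,\dots,\lambda_d$ are smooth and conserved, and so are the coefficients of $\chi(t)=\prod_{k\ge2}(\lambda_k-t)$. Since $\varrho=\chi(\lambda_1)^{-1/2}$, the derivative $Z_i\log\varrho$ is the negative of (4). Thus $\operatorname{div}(\varrho Z_i)=0$.

Finally, the density of $\mu$ times $f_iZ_i$ is $\varrho Z_i\prod_{j\ne i}f_j^{-1}$. The product does not depend on $x_i$, so this field has zero divergence. ■

The direction $v_1$ is undefined when $\lambda_1=\lambda_2$. We exclude such collisions by a flux argument in the spirit of [14].

*Lemma 2:* Under Assumption 1, $\mu(\Omega_L)<\infty$. For every constant $\xi\in\mathbb R^M$, the flow $\Phi_\xi^t$ of (1) exists for all $t\in\mathbb R$ from almost every state, and it preserves $\mu$.

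*Proof:* For any set $J$ of at least $p$ agents, Hölder's inequality gives
$$\int_{\mathbb R^d}\prod_{j\in J}f(c+y_j)^{-1}dc\le(\min f)^{p-|J|}\int f^{-p}.\tag{5}$$

Next we integrate $\varrho/(\lambda_2-\lambda_1)$ over the centered configurations in $\Omega_L$, which form a bounded set. If $M=d$, then $\lambda_1=0$ and the integrand is bounded. If $M>d$, Lebesgue measure induces an eigenvalue density proportional to
$$\prod_k\lambda_k^{(M-d-2)/2}\prod_{j<k}(\lambda_k-\lambda_j)$$
[15, Ch. 3]. The integrand times this density is at most a constant times $\lambda_1^{-1/2}(\lambda_2-\lambda_1)^{-1/2}$, which is integrable. Together with (5), this shows that both $1$ and
$$\Gamma=\frac{\sum_if_i}{\lambda_2-\lambda_1}$$
are $\mu$-integrable on $\Omega_L$.

Let $\Psi=|x_c|-\log(\lambda_2-\lambda_1)$. Along a solution in $\Omega_L$, $|\dot\Psi|$ is at most a constant times $\Gamma$. Because $\Lambda$ is conserved, the lifetime $\zeta$ of a solution can be finite only if $\Psi$ is unbounded. By Lemma 1 and Liouville's theorem, the flow preserves $\mu$ wherever it is defined. Therefore
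$$\int_{\Omega_L}\int_0^{\min(T,\zeta)}\Gamma(\Phi^t_\xi\omega)\,dt\,d\mu\le T\int_{\Omega_L}\Gamma\,d\mu<\infty .$$
Hence $\zeta>T$ almost everywhere, for all $T$ and $L$. Replacing $\xi$ by $-\xi$ covers negative times. ■

*Lemma 3:* Let $M\ge d+2$. A bounded measurable $\phi$ on $\Omega_L$ with $Z_i\phi=0$ for all $i$, in the sense of distributions, is almost everywhere a function of $\Lambda$.

*Proof:* On the open set of full measure where $0<\lambda_1<\dots<\lambda_d$, write
$$X=c\mathbf 1^\top+\sum_{k\le d}s_kv_kw_k^\top,\qquad s_k=\sqrt{\lambda_k}.$$
Here $(v_1,\dots,v_d)$ and $(w_1,\dots,w_{M-1})$ are positively oriented orthonormal bases of $\mathbb R^d$ and $\mathbf 1^\perp$. The orientations can be arranged by changing the signs of $(v_2,w_2)$ and of $w_{M-1}$. This parametrization is a surjective submersion. The pullback of $\phi$ is annihilated by every smooth field whose velocity has the form $\dot X=v_1a^\top$, and hence by all brackets of such fields.

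Let $A_k$ be the rotation $\dot v_1=v_k$, $\dot v_k=-v_1$. Let $B_k$ be the rotation $\dot w_1=w_k$, $\dot w_k=-w_1$. The following fields have the required form.

| Field | $\dot X$ |
|---|---|
| $v_1\cdot\partial_c$ | $v_1\mathbf 1^\top$ |
| $\partial_{s_1}$ | $v_1w_1^\top$ |
| $s_kA_k+s_1B_k$, for $2\le k\le d$ | $(s_1^2-s_k^2)v_1w_k^\top$ |
| $B_k$, for $k>d$ | $s_1v_1w_k^\top$ |

Since $[\partial_{s_1},s_kA_k+s_1B_k]=B_k$, all the $A_k$ and $B_k$ annihilate $\phi$. They generate $\mathfrak{so}(d)$ and $\mathfrak{so}(M-1)$. Also $[A_k,v_1\cdot\partial_c]=v_k\cdot\partial_c$. Thus $\phi$ has zero derivative along each level set of $\Lambda$. These level sets are
$$\mathbb R^d\times(0,s_2)\times SO(d)\times SO(M-1),$$
which are connected. ■

For round swarms, identify $(b,U)$ with the affine map $e\mapsto b+RUe$ on $\mathbb R^M$. The agents are the images of the vertices $e_1,\dots,e_M$ of a regular simplex. A rigid motion $e\mapsto Oe+t$ acts by composition:
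$$(b,U)\mapsto(b+RUt,\ UO).\tag{6}$$
With $b$ taken modulo 2, this action preserves the initial law $\nu$ of Algorithm 1. Let $G_i$ be the circle group of orientation-preserving rigid motions that fix every $e_j$ with $j\ne i$.

*Lemma 4:* A move of agent $i$ in Algorithm 1 is the rotation in $G_i$ by the angle $\theta$. Along this rotation,
$$\frac{dx_i}{d\theta}=\sqrt{\frac{M(\lambda_2-\lambda_1)}{M-1}}\;v_1,$$
where $v_1$ points along $x_c-b$. For every $h$, the probability measure
$$d\mu_\circ\propto\frac{d\nu}{f(x_1)\cdots f(x_M)}\tag{7}$$
is stationary.

*Proof:* The linear part of $G_i$ rotates the plane spanned by $e_i$ and $m_i=(\mathbf 1-e_i)/\sqrt{M-1}$. We have $r=RUe_i$ and $q=RUm_i$, while $\bar x$ stays fixed. This gives the update formulas.

Differentiating them gives $dx_i/d\theta=M(x_c-b)/\sqrt{M-1}$. The stated velocity follows from
$$C=R^2I-M(x_c-b)(x_c-b)^\top.$$

Let $T_i$ be the Markov operator of this random rotation. One iteration has the operator
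$$P=\frac1M\sum_iP_i,\qquad P_i\phi=(1-f_i)\phi+f_iT_i\phi .\tag{8}$$
The measure $f_i\mu_\circ$ is $G_i$-invariant, so $\int f_i(T_i\phi-\phi)\,d\mu_\circ=0$. ■

## V. The Convergence Analysis

### A. Recurrence and Global Optimization

*Theorem 1:* Under Assumption 1, almost every noiseless trajectory of (1) returns to every neighborhood of its initial state at arbitrarily large times.

*Proof:* By Lemmas 1 and 2, the flow preserves a finite measure on each $\Omega_L$. Apply the Poincaré recurrence theorem. ■

Thus almost no swarm started away from the minimizers stays near them forever. The appropriate question is how its time is distributed.

*Theorem 2:* Let Assumptions 1 and 2 hold, with $M\ge d+2$.

a) For every bounded measurable $g$ and almost every initial state, almost surely
$$\lim_{T\to\infty}\frac1T\int_0^Tg(\omega(t))\,dt=\mathbb E_\mu[\,g\mid\Lambda=\Lambda(0)\,].$$

b) Fix $\alpha>1$, $\eta>0$, and $L>0$. Let $F$ be the long-run fraction of time during which $f(x_c)>\alpha\min f$. There is a constant $K$, independent of $M$ and of the noise, such that for almost every initial state with $\lambda_d<L$, almost surely
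$$K^{-1}(\alpha e^{\eta})^{-M}\le F\le K(\alpha e^{-\eta})^{-M}.\tag{9}$$

*Proof:* a) Normalize $\mu$ on $\Omega_L$. The states at the switching times arise by composing the i.i.d. measure-preserving maps $\Phi_{\xi^n}^{\tau_n}$. By Lemma 2 and Fubini's theorem, they are almost surely defined for almost every start.

We use the random ergodic theorem [16]. It states that every invariant function of the associated skew product is a function of the state alone, and that this function is invariant under almost every one of the maps. Let $\phi$ be a bounded function of this kind.

For almost every $\xi$, the times $t$ with $\phi\circ\Phi^t_\xi=\phi$ almost everywhere form a subgroup of $\mathbb R$ of positive measure. This subgroup must be all of $\mathbb R$. Differentiating against a test function $\varphi\in C_c^1(\Omega_L)$ gives
$$\sum_i\xi_i\int\phi\,f_iZ_i\varphi\,d\mu=0 .$$
The coordinates of $\xi$ are independent and nonconstant, so $\xi$ does not lie almost surely in a hyperplane. Hence each integral vanishes.

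Replacing $\varphi$ by $\varphi\prod_{j\ne i}f_j$ gives $\int\phi\,(Z_i\varphi)\varrho\,dX=0$. By Lemma 1, this says $Z_i\phi=0$. By Lemma 3, the invariant functions are exactly the functions of $\Lambda$.

Now apply Birkhoff's theorem to $\int_0^\tau g(\Phi_\xi^t\omega)\,dt$. Its conditional mean given $\Lambda$ is $\mathbb E\tau\cdot\mathbb E_\mu[g\mid\Lambda]$. Divide by the average interval length. The last, incomplete interval is negligible because $\tau_n/n\to0$. Since $L$ is arbitrary, a) follows.

b) Scale $f$ so that $\min f=1$. We may assume $e^\eta<\alpha$. Put
$$\mathcal A=\{f>\alpha\},\qquad I(S)=\int_S\prod_if(c+y_i)^{-1}dc.$$
The factor $\varrho$ does not depend on the center. By a), $F$ is therefore an average of $I(\mathcal A)/I(\mathbb R^d)$ over centered configurations with $\lambda_d<L$. We bound this ratio uniformly.

Let $x^*$ be a minimizer. By continuity and compactness of sublevel sets, we can choose a point $x'$ and a radius $r>0$ such that:

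- $f\ge\alpha e^{-\eta/2}$ within distance $r$ of $\mathcal A$;
- $f\le e^{\eta/2}$ on the ball $B(x^*,2r)$;
- $\alpha<f\le\alpha e^\eta$ on the ball $B(x',2r)$.

All $|y_i|$ are at most $\sqrt L$. Since $\sum_i|y_i|^2<dL$, at most $dL/r^2$ of them exceed $r$, whatever the value of $M$.

Apply (5) to $p$ of the agents and the first property to the remaining agents with $|y_i|\le r$. With $K_1$ independent of $M$, this gives
$$I(\mathcal A)\le K_1(\alpha e^{-\eta/2})^{-M},\qquad I(\mathbb R^d)\le K_1 .$$
For lower bounds, integrate over $B(x',r)$ and $B(x^*,r)$. The boundedly many distant agents then lie in a fixed compact set. After enlarging $K_1$,
$$I(\mathcal A)\ge K_1^{-1}(\alpha e^{\eta})^{-M},\qquad I(\mathbb R^d)\ge K_1^{-1}e^{-\eta M/2}.$$
These four estimates give (9) with $K=K_1^2$. ■

*Remark 1:* The number of agents acts as an inverse temperature for the potential $\log f$. The limit in a) does not depend on the size or law of the noise. The condition $\lambda_d<L$ in b) makes the root-mean-square radius of the swarm at most $\sqrt{dL/M}$.

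*Remark 2:* The mapping $\gamma(1-e^{\bar z-z})$ of [1], with $\bar z=\min_i z(x_i)$, behaves differently. Let $z\in C^1$ and freeze $\bar z$ at its initial value. The best agent then stands still, and each $z(x_i)-\bar z$ keeps its sign by Grönwall's inequality. By uniqueness, this is also the solution with the running minimum. So the best value never improves in continuous time, and all progress under that mapping comes from discrete overshoot.

### B. A Mixing Bound Without Derivatives

Let $u$ consist of the first $d$ coordinates of a uniform unit vector in $\mathbb R^M$, so that $Ru$ has covariance $\sigma^2I$. Define the local average of $z$ and its Gibbs law by
$$z_\sigma(b)=\mathbb E\,z(b+Ru),\qquad d\pi\propto e^{-\beta z_\sigma(b)}db\quad\text{on }[0,1]^d.$$
Let $\psi$ be the isoperimetric constant of $\pi$. This is the largest number such that every Borel partition $S_1,S_2,S_3$ of the cube satisfies
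$$\pi(S_3)\ge\psi\operatorname{dist}(S_1,S_2)\min\{\pi(S_1),\pi(S_2)\}.$$

*Theorem 3:* Let Assumption 3 and (2) hold, and let $h\le1$. Under $\mu_\circ$, the density of the reflected anchor is within a factor $1.02$ of that of $\pi$. The law $\nu P^N$ of Algorithm 1 after $N$ iterations satisfies
$$\|\nu P^N-\mu_\circ\|_{\rm TV}\le e^{\beta-N/N_0},\qquad N_0=\frac{KM}{h^2}\Big(1+\frac M{\sigma^2\psi^2}\Big),\tag{10}$$
where $K$ is an absolute constant.

We first control the shape of the swarm and then its anchor. Norms are those of $L^2(\mu_\circ)$. For a compact group $G$ acting by (6), let $\mathcal D_G(\phi)$ be the squared distance from $\phi$ to the $G$-invariant functions. Put
$$\mathcal D=\sum_i\mathcal D_{G_i},\qquad\bar\phi=\mathbb E_{\mu_\circ}[\phi\mid b].$$

*Lemma 5:* $\|\phi-\bar\phi\|^2\le15\,\mathcal D(\phi)$.

*Proof:* In the irreducible representation of $SO(3)$ of degree $\ell\ge1$, the vectors fixed by all rotations about an axis form a line. For two axes with cosine $t$, unit vectors on these lines have inner product $\mathsf P_\ell(t)$, where $\mathsf P_\ell$ is the Legendre polynomial. The norm of a sum of the corresponding projections is the largest eigenvalue of the Gram matrix.

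For three orthogonal axes, this norm is at most $7/4$, because $-1/2\le\mathsf P_\ell(0)\le3/8$. For two axes with $|t|\le1/2$, it is at most $13/8$. Indeed, $\mathsf P_1(t)=t$, and Laplace's integral gives $|\mathsf P_\ell(t)|\le(1+t^2)/2$ for $\ell\ge2$.

Consequently, for an invariant measure, the sum of the $\mathcal D_G$ over these circle groups is at least $\frac54\mathcal D_{SO(3)}$ in the first case and $\frac38\mathcal D_{SO(3)}$ in the second. If the group moves only $n$ agents, deleting their factors from (7) gives an invariant measure between $0.995^n\mu_\circ$ and $\mu_\circ$. So the same bounds hold for $\mu_\circ$ with an extra factor $0.995^n$.

Let $O_{ij}$ and $O_{ijk}$ be the rotation groups of the indicated coordinates of $\mathbb R^M$. They fix $b$ and all other agents. The first bound gives
$$\mathcal D_{O_{ij}}+\mathcal D_{O_{jk}}+\mathcal D_{O_{ik}}\ge\tfrac65\mathcal D_{O_{ijk}}.\tag{11}$$
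The orientation-preserving rigid motions that fix all $e_k$ with $k\ne i,j$ form a copy of $SO(3)$ containing $G_i$, $G_j$, and $O_{ij}$. The axes of $G_i$ and $G_j$ have cosine $\pm1/(M-1)$. The second bound therefore gives
$$\mathcal D_{O_{ij}}\le3(\mathcal D_{G_i}+\mathcal D_{G_j}).\tag{12}$$

We now use Caputo's reduction to three particles [17]. Let $Q_{ij}$ be the orthogonal projection onto the complement of the $O_{ij}$-invariant functions. Put $H=\sum_{i<j}Q_{ij}$, and let $H_J$ be the corresponding sum within a triple $J$. By (11), $H_J^2\succeq\frac65H_J$.

Projections for disjoint pairs commute, because they act on disjoint columns and the weight in (7) is a product. Their products are therefore positive semidefinite. Each pair lies in $M-2$ triples, so
$$H^2\succeq H+\sum_JH_J^2-(M-2)H\succeq\frac M5H .$$
Since $SO(M)$ acts transitively on the matrices $U$, the kernel of $H$ consists of the functions of $b$. Hence
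$$\|\phi-\bar\phi\|^2\le\frac5M\sum_{i<j}\mathcal D_{O_{ij}}(\phi).$$
Applying (12) completes the proof. ■

*Lemma 6:* The density claim of Theorem 3 holds. For every $b$, the conditional law of $U$ under $\mu_\circ$ is within $0.075$ of Haar measure in total variation.

*Proof:* Put $\delta=\beta/M$, $V=\log f$, and $\bar V=\mathbb EV(b+Ru)$. Then $-2\delta\le V\le0$. The conditional density of $U$ is $W/\mathbb EW$, where
$$W=\prod_ie^{\bar V-V(b+Ru_i)}$$
and $\mathbb E$ refers to Haar measure. Jensen's inequality gives $\mathbb EW\ge1$.

The Brascamp–Lieb inequality on $SO(M)$ [18, Sec. 3.2.1] states that, for nonnegative $g_i$,
$$\mathbb E\prod_ig_i(u_i)\le\prod_i\big(\mathbb E\,g_i(u)^2\big)^{1/2}.$$
Combining it with Hoeffding's lemma,
$$\mathbb EW^2\le\big(\mathbb Ee^{4(\bar V-V(b+Ru))}\big)^{M/2}\le e^{4M\delta^2}\le e^{0.02}.$$
The total variation distance is thus at most $\frac12\sqrt{e^{0.02}-1}<0.075$.

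The density of $b$ is proportional to $e^{-M\bar V}\mathbb EW$. Here $1\le\mathbb EW\le e^{0.01}$ and
$$0\le-M\bar V-\beta(1-z_\sigma)\le M\delta^2\le0.005 .$$
The density claim follows because $e^{0.015}<1.02$. ■

Call $\phi$ *even* if $\phi(Sb,SU)=\phi(b,U)$ for every diagonal sign matrix $S$. These symmetries preserve $\nu$ and $\mu_\circ$, and they commute with (6) and with $P$.

*Lemma 7:* For even $\phi$ and an absolute constant $K$,
$$\operatorname{Var}_{\mu_\circ}\phi\le K\Big(1+\frac M{\sigma^2\psi^2}\Big)\mathcal D(\phi).$$

*Proof:* Define a kernel $\mathsf K$ on anchors as follows. Given $b$, draw $U$ from its conditional law. Then resample the state on its $G_1$-orbit according to $\mu_\circ$, and call the new anchor $b'$. After reflection into the cube, $\mathsf K$ is reversible for the anchor law $\bar\mu$. Its Dirichlet form at $\bar\phi$ is
$$\tfrac12\mathbb E\big(\bar\phi(b)-\bar\phi(b')\big)^2=\mathcal D_{G_1}(\bar\phi).$$

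By Lemma 6 and $f\ge0.995$, the law $\mathsf K(b,\cdot)$ is within $0.08$ of the law obtained from a Haar matrix $U$ and an independent uniform angle $\theta$. Before reflection, the latter is the law of
$$b+\ell u,\qquad\ell=\frac{2R|\sin(\theta/2)|}{\sqrt{M-1}} .$$
With probability at least $2/3$, we have $\ell\ge\sigma$.

The density of $u$ is proportional to $(1-|u|^2)^{(M-d-2)/2}$, so it is radially nonincreasing. Its first coordinate $u^{(1)}$ has density at most $\sqrt{M/2\pi}$. For $\ell\ge\sigma$, two translates of $\ell u$ at distance $t\le s:=\sigma/\sqrt M$ therefore differ in total variation by
$$\Pr\big(|\ell u^{(1)}|\le t/2\big)\le0.4 .$$
Thus $|b-\tilde b|\le s$ implies
$$\|\mathsf K(b,\cdot)-\mathsf K(\tilde b,\cdot)\|_{\rm TV}\le\tfrac13+\tfrac23(0.4)+0.16<0.8 .\tag{13}$$

We apply the conductance argument of [19]. For a set $S$ with $\bar\mu(S)\le1/2$, let
$$S_1=\{b\in S:\mathsf K(b,S^c)<0.1\},\qquad S_2=\{b\notin S:\mathsf K(b,S)<0.1\},$$
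and let $S_3$ be the rest of the cube. By (13), $\operatorname{dist}(S_1,S_2)\ge s$. By reversibility, the stationary flow out of $S$ is at least $\bar\mu(S_3)/20$.

If $\bar\mu(S_3)<\bar\mu(S)/2$, then both $S_1$ and $S_2$ have mass at least $\bar\mu(S)/2$. In that case Lemma 6 and the definition of $\psi$ give $\bar\mu(S_3)\ge\psi s\,\bar\mu(S)/3$. In both cases, the conductance is at least $\min\{1,\psi s\}/60$.

The spectral gap of a reversible kernel is at least an absolute constant times its squared conductance [20]. Hence
$$\operatorname{Var}\bar\phi\le K\big(1+(\psi s)^{-2}\big)\mathcal D_{G_1}(\bar\phi).$$
By Lemma 5,
$$\mathcal D_{G_1}(\bar\phi)\le2\mathcal D_{G_1}(\phi)+2\|\phi-\bar\phi\|^2\le32\,\mathcal D(\phi).$$
The result follows from $\operatorname{Var}\phi=\operatorname{Var}\bar\phi+\|\phi-\bar\phi\|^2$. ■

*Proof of Theorem 3:* It remains to prove (10). By convexity in (8),
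$$\|\phi\|^2-\|P_i\phi\|^2\ge\int\big(\phi^2-(T_i\phi)^2\big)f_i\,d\mu_\circ .$$
The measure $f_i\mu_\circ$ is $G_i$-invariant. The operator $T_i$ multiplies the $n$th Fourier mode on $G_i$ by a number of modulus $(1+n^2h^2)^{-1/2}$. So the right side is at least
$$0.995\,\frac{h^2}{1+h^2}\,\mathcal D_{G_i}(\phi)\ge\frac{h^2}3\mathcal D_{G_i}(\phi).$$
Averaging over $i$ gives $\|P\phi\|^2\le\|\phi\|^2-\frac{h^2}{3M}\mathcal D(\phi)$. By Lemma 7, $\|P^N\phi\|\le e^{-N/N_0}\|\phi\|$ for even $\phi$ of mean zero.

Both measures in (10) are invariant under the sign changes, so even test functions suffice. Finally,
$$\|d\nu/d\mu_\circ\|^2\le\sup\frac{d\nu}{d\mu_\circ}\le(1-\beta/M)^{-M}\le e^{2\beta}.$$
The Cauchy–Schwarz inequality now yields (10). ■

*Corollary 1:* Let Assumption 3 hold and let $\epsilon,\sigma\in(0,1]$. Take $h=1$, $\beta=10d/\epsilon$, and $M=\lceil200\beta^2\rceil$. Suppose that $|z_\sigma-g|\le1/\beta$ on the cube for a continuous convex $g$ with values in $[0,1]$. After
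$$N=O\big(d^6\epsilon^{-5}\sigma^{-2}\big)$$
iterations, the output of Algorithm 1 satisfies $\mathbb E\,g(b)-\min g\le\epsilon$.

*Proof:* Let $d\pi_g\propto e^{-\beta g}db$. The densities of $\pi$ and $\pi_g$ agree within a factor $e^2$. A log-concave law on a convex body of diameter $D$ has isoperimetric constant at least $2/D$ [19]. Hence $\psi\ge2e^{-4}/\sqrt d$.

Next we show $\mathbb E_{\pi_g}g-\min g\le d/\beta$, as in [21]. Translate so that $g(0)=\min g=0$, and call the translated cube $\mathcal Q$. By convexity,
$$\beta^d\int_{\mathcal Q}e^{-\beta g(x)}dx=\int_{\beta\mathcal Q}e^{-\beta g(y/\beta)}dy$$
is nondecreasing in $\beta$. Its logarithmic derivative gives the claim.

The stationary error is therefore at most $1.02\,e^2d/\beta<0.8\epsilon$. Taking $N\ge N_0(\beta+\log(5/\epsilon))$ in (10) adds at most $0.2\epsilon$. ■

*Remark 3:* These exponents do not compete with specialized convex methods, but the polynomial bound does rely on interaction. Suppose each agent used its bits only to decide when to take the next step of a path drawn in advance. All visited points would then lie among $M(N+1)$ points chosen independently of $z$. For $z=|x-x^*|/\sqrt d$ with $x^*$ uniform in the cube, the chance of visiting $\{z\le\epsilon\}$ would be at most $M(N+1)(\sqrt{2\pi e}\,\epsilon)^d$, by the volume of a ball. For small fixed $\epsilon$, such agents need exponential effort.

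## VI. Examples

### A. Rosenbrock and LQR Costs

For the 25-dimensional Rosenbrock function of [1], the set $\{z\le100+t\}$ is compact and has volume $O(t^{25/2})$. So the linear mapping satisfies Assumption 1 with $p=13$. Without noise, almost every swarm comes back arbitrarily close to its initial cost. Under Assumption 2 and a fixed bound on $\lambda_d$, the center has cost above 110 for a fraction $1.1^{-M+o(M)}$ of the time.

Consider next a finite-horizon LQR cost with positive definite weights, summed over a basis of initial states. It is a polynomial in the $d\ge2$ entries of the gain, and it is bounded below by a positive multiple of one plus their squared norm. Theorem 2 thus applies with the linear mapping for $M\ge d+2$, whether or not the initial gains are stabilizing.

### B. An Objective With No Useful Gradient

Let $g:[0,1]^d\to[0,1]$ be convex and 1-Lipschitz. Let $z(x)=1$ if the fractional part of $x^{(1)}/\ell$ is less than $g(x)$, and let $z(x)=0$ otherwise. At each point, $z$ is either locally constant or discontinuous.

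Take $\beta$ and $M$ as in Corollary 1, and $\sigma=1/(2\beta\sqrt d)$. Then $|g_\sigma-g|\le1/(2\beta)$. As $\ell\to0$, the function $z$ converges weakly to $g$, so $z_\sigma\to g_\sigma$ uniformly. For every sufficiently small $\ell$, Algorithm 1 therefore minimizes $g$ to expected accuracy $\epsilon$ in $O(d^9\epsilon^{-7})$ iterations. This count does not depend on $\ell$.

## VII. Conclusion

The SUSD law with a fixed speed mapping has an exact Gibbs measure in which population size plays the role of inverse temperature. Under the stated growth condition, the measure forces recurrence. With randomly refreshed relative errors, it also gives concentration at the global minimum in time average. For round swarms, the same structure yields a one-bit algorithm whose mixing time is controlled by a local average of the objective. It remains open when the noiseless flow is ergodic, and whether a bound like (10) holds for swarms that are not round.
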